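# A short proof of the first-order and temporal characterizations of safety and co-safety languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cimatti, Geatti, Gigante, Montanari, and Tonetta proved that the first-order fragments SafetyFO and coSafetyFO define exactly the safety and co-safety languages definable in Linear Temporal Logic (LTL), and that they are as expressive as Safety-LTL and coSafety-LTL, respectively. We give a short proof of this theorem that uses only the semantics of the logics. It rests on one equivalence, which moves a *since* formula out of both arguments of an *until* without negating any *until*. This equivalence yields the translation into coSafety-LTL. It also yields Kamp's theorem for words and the $\mathsf F\alpha$ normal form, both of which the original proof assumes. The same argument covers nonempty finite words, where, as in the original result, *tomorrow* is removed from Safety-LTL and *weak tomorrow* from coSafety-LTL.

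## 1. Introduction

*Linear Temporal Logic* (LTL) describes properties of finite or infinite sequences of states. By Kamp's theorem [Kam68, GPSS80], it defines the same languages as first-order logic over the order of positions (FO).

Many properties met in verification are settled by a finite part of an execution. In a *co-safety* language, every member has a prefix that guarantees membership. In a *safety* language, every non-member has a prefix that rules membership out.

Both classes have syntactic counterparts. Chang, Manna, and Pnueli [CMP92] showed that the LTL-definable co-safety languages are those of coSafety-LTL, the *release*-free formulas in negation normal form. Cimatti et al. [CGG+23] introduced a fragment coSafetyFO of FO, in which all universal quantifiers are bounded, and proved that over infinite words

$$[\![\text{LTL}]\!]\cap\text{coSAFETY}=[\![\text{coSafety-LTL}]\!]=[\![\text{coSafetyFO}]\!].$$

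They also proved the dual equalities for safety and a version for finite words. Their proof develops a normal form for coSafetyFO, adapted from Rabinovich [Rab14]. It then invokes Kamp's theorem, the equivalence of LTL with star-free expressions, and the normal form $\mathsf F\alpha$, with $\alpha$ pure past, for co-safety properties.

We prove all these equalities without assuming any of those results. The idea is that a *since* formula behaves like one bit of memory: each position either keeps the bit or overwrites it. If an *until* is cut at the overwriting positions, the bit is constant on each piece and can be replaced by *true* or *false*. This gives a single rewriting rule. Read forwards in time, the rule turns $\mathsf F\alpha$ into a coSafety-LTL formula. Read backwards, it produces $\alpha$. Used in both directions, it eliminates a first-order quantifier.

The method is a form of Gabbay's separation [Gab89]. The closest earlier argument is due to Benerecetti et al. [BDM+26], who remove past operators from co-safety formulas by inspecting the proof of Gabbay's theorem. Our contribution is to replace that proof, with its case analysis and nested inductions, by one rule that suffices for the entire characterization.

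Section 2 fixes the definitions. Section 3 proves the rule and its consequences, and Section 4 derives the main theorem. Section 5 compares the proof with earlier ones and credits the ideas it borrows. Section 6 concludes.

## 2. Preliminaries

Let $\Sigma$ be a finite nonempty set of proposition letters, and let $A=2^\Sigma$. We treat two settings at once.

- Over *infinite words*, both *words* and *continuations* are elements of $A^\omega$.
- Over *finite words*, words are elements of $A^+$ and continuations are elements of $A^*$.

Positions start at $0$, and $\sigma_{[0,i]}$ is the prefix of $\sigma$ that ends at $i$. A *language* is a set of words, and complements are taken within the set of all words. Unless a setting is named, every statement holds in both.

**Definition 2.1.** A sequence $u\in A^+$ is *good* for a language $L$ if $uv\in L$ for every continuation $v$. The language $L$ is *co-safety* if each of its words has a good prefix, and *safety* if its complement is co-safety. The two classes are denoted by coSAFETY and SAFETY.

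LTL formulas are built from letters and $\top,\bot$ with $\neg,\land,\lor$ and the following operators:

- *tomorrow*: $\mathsf X\phi$ holds at $i$ if position $i+1$ exists and satisfies $\phi$;
- *until*: $\phi\,\mathsf U\,\psi$ holds at $i$ if $\psi$ holds at some $j\ge i$ and $\phi$ holds throughout $[i,j)$;
- *weak tomorrow*: $\widetilde{\mathsf X}\phi$ means $\neg\mathsf X\neg\phi$;
- *release*: $\phi\,\mathsf R\,\psi$ means $\neg(\neg\phi\,\mathsf U\,\neg\psi)$.

The language of a temporal formula is the set of words that satisfy it at position $0$.

**Definition 2.2.** Among the LTL formulas in which only letters are negated, coSafety-LTL consists of those without $\mathsf R$, and Safety-LTL of those without $\mathsf U$. The fragments coSafety-LTL$(-\widetilde{\mathsf X})$ and Safety-LTL$(-\mathsf X)$ also omit the indicated operator.

FO is first-order logic over the positions of a word, with $<$, $=$, and a unary predicate $P$ for each $p\in\Sigma$. The language of a formula $\Phi(x)$ with one free variable is the set of words that satisfy $\Phi(0)$.

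**Definition 2.3** ([CGG+23])**.** The formulas of coSafetyFO are built from $x<y$, $x=y$, $x\ne y$, $P(x)$, and $\neg P(x)$ with $\land$, $\lor$, and the quantifications

$$\exists y\,(x<y\land\Phi),\qquad \forall y\,(x<y<z\to\Phi),$$

where $y$ is distinct from $x$ and $z$. SafetyFO uses instead $\forall y\,(x<y\to\Phi)$ and $\exists y\,(x<y<z\land\Phi)$.

We write $[\![\mathsf L]\!]$ for the class of languages definable in a logic $\mathsf L$.

The proofs use the *strict* until and since:

- $\phi\,\hat{\mathsf U}\,\psi$ holds at $i$ if $\psi$ holds at some $j>i$, called a *witness*, and $\phi$ holds throughout $(i,j)$;
- $\phi\,\hat{\mathsf S}\,\psi$ holds at $i$ if $\psi$ holds at some $j<i$ and $\phi$ holds throughout $(j,i)$.

From now on, *formula* without qualification means one built from letters and $\top,\bot$ with $\neg,\land,\lor,\hat{\mathsf U},\hat{\mathsf S}$. We abbreviate $\phi\lor(\top\,\hat{\mathsf U}\,\phi)$ by $\mathsf F\phi$. A $\hat{\mathsf U}$-formula is one whose main operator is $\hat{\mathsf U}$, and likewise for $\hat{\mathsf S}$. A formula is:

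- *pure future* if it has no $\hat{\mathsf S}$, and *pure past* if it has no $\hat{\mathsf U}$;
- *separated* if it is a Boolean combination of letters, pure past $\hat{\mathsf S}$-formulas, and pure future $\hat{\mathsf U}$-formulas;
- *positive* if no $\hat{\mathsf U}$ occurs under a negation.

**Observation 2.4.** *Pure future formulas define exactly $[\![\text{LTL}]\!]$. Positive pure future formulas define exactly $[\![\text{coSafety-LTL}(-\widetilde{\mathsf X})]\!]$.*

This follows from the equivalences

$$\mathsf X\phi\equiv\bot\,\hat{\mathsf U}\,\phi,\qquad \phi\,\mathsf U\,\psi\equiv\psi\lor(\phi\land(\phi\,\hat{\mathsf U}\,\psi)),\qquad \phi\,\hat{\mathsf U}\,\psi\equiv\mathsf X(\phi\,\mathsf U\,\psi).$$

For the second claim, note that a positive pure future formula negates only propositional subformulas, so its negations can be pushed to the letters.

## 3. Moving *since* out of *until*

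In this section, $\phi\equiv\psi$ means that $\phi$ and $\psi$ agree at every position of every state sequence indexed by an interval of $\mathbb Z$. These sequences include all words, and they are closed under the reversal $i\mapsto-i$. Hence every equivalence remains true when $\hat{\mathsf U}$ and $\hat{\mathsf S}$ are exchanged.

We first cut an *until* into pieces. Given formulas $\phi,\psi,r$, call the positions that satisfy $r$ *cuts*, and define

$$\mathit{hit}=(\phi\land\neg r)\,\hat{\mathsf U}\,\psi,\qquad \mathit{pass}=(\phi\land\neg r)\,\hat{\mathsf U}\,(\phi\land r).$$

Thus $\mathit{hit}$ says that $\phi\,\hat{\mathsf U}\,\psi$ is fulfilled without going beyond the next cut. The formula $\mathit{pass}$ says that a next cut exists and that $\phi$ holds up to and including it.

**Lemma 3.1.** *For all formulas $\phi,\psi,r$,*

$$\phi\,\hat{\mathsf U}\,\psi\;\equiv\;\mathit{hit}\lor\Big(\mathit{pass}\land\big((\neg r\lor\mathit{pass})\,\hat{\mathsf U}\,(r\land\mathit{hit})\big)\Big).\tag{1}$$

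*Proof.* Suppose that $\phi\,\hat{\mathsf U}\,\psi$ holds at $i$ with witness $j$. Let $k_0=i$, and let $k_1<\dots<k_m$ be the cuts in $(i,j)$. Then $\mathit{pass}$ holds at $k_0,\dots,k_{m-1}$ and $\mathit{hit}$ holds at $k_m$. This gives the first disjunct if $m=0$, and otherwise the second, with witness $k_m$.

Conversely, $\mathit{hit}$ implies $\phi\,\hat{\mathsf U}\,\psi$. Suppose that the second disjunct holds at $i$, with witness $k$ for the displayed $\hat{\mathsf U}$. Let $k_0=i$, and let $k_1<\dots<k_m=k$ be the cuts in $(i,k]$. Since $\mathit{pass}$ holds at $k_0,\dots,k_{m-1}$, the formula $\phi$ holds throughout $(i,k]$. Since $\mathit{hit}$ holds at $k$, it follows that $\phi\,\hat{\mathsf U}\,\psi$ holds at $i$. ∎

We now choose the cuts so that a given formula $s=a\,\hat{\mathsf S}\,b$ is constant on each piece. Put

$$r=\neg a\lor b,\qquad s^+=b\lor(a\land s).$$

For $\theta\in\{\mathit{hit},\mathit{pass}\}$, let $\theta_\top$ and $\theta_\bot$ result from replacing every occurrence of $s$ in $\theta$ by $\top$ and by $\bot$, respectively. For a formula $e$, let

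$$\theta[e]=(e\land\theta_\top)\lor(\neg e\land\theta_\bot).$$

**Lemma 3.2.** *If no occurrence of $s$ in $\phi$ or $\psi$ is under a temporal operator, then*

$$\phi\,\hat{\mathsf U}\,\psi\;\equiv\;\mathit{hit}[s^+]\lor\Big(\mathit{pass}[s^+]\land\big((\neg r\lor\mathit{pass}[b])\,\hat{\mathsf U}\,(r\land\mathit{hit}[b])\big)\Big).\tag{2}$$

*Proof.* The value of $s$ at a position $k+1$ is the value of $s^+$ at $k$. Moreover, $s^+$ agrees with $b$ at cuts and with $s$ elsewhere.

Fix a position $k$, and let $B$ be the set of positions $j>k$ such that $(k,j)$ contains no cut. By the previous paragraph, $s$ has a constant value $c\in\{\top,\bot\}$ on $B$, namely that of $s^+$ at $k$. By the hypothesis, replacing $s$ by $c$ does not change the values of $\phi$ and $\psi$ on $B$.

Let $\theta\in\{\mathit{hit},\mathit{pass}\}$. The left arguments of $\theta$ and $\theta_c$ have the conjunct $\neg r$, so any witness for either formula at $k$ lies in $B$. Hence $\theta$ and $\theta_c$ agree at $k$. This shows that $\theta\equiv\theta[s^+]$, and therefore that $\theta$ agrees with $\theta[b]$ at cuts. The last two occurrences of $\mathit{pass}$ and $\mathit{hit}$ in (1) matter only at cuts, so (2) follows. ∎

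On the right of (2), the formula $s$ occurs only in $s^+$, which is outside every $\hat{\mathsf U}$. The only new negations are applied to Boolean combinations of $a$, $b$, and $s$. These two facts let us iterate the rule.

**Lemma 3.3.** *Let $\chi$ be a formula.*

1. *If no $\hat{\mathsf U}$ occurs under an $\hat{\mathsf S}$ in $\chi$, then $\chi$ is equivalent to a separated formula, which is positive if $\chi$ is.*
2. *If no $\hat{\mathsf S}$ occurs under a $\hat{\mathsf U}$ in $\chi$, then $\chi$ is equivalent to a separated formula.*

*Proof.* Item 2 follows from item 1 by reversal. For item 1, let $N(\chi)$ be the set of $\hat{\mathsf S}$-formulas that occur, at any depth, under a $\hat{\mathsf U}$ in $\chi$. All of them are pure past. We use induction on $|N(\chi)|$. If $N(\chi)$ is empty, then $\chi$ is separated.

Otherwise, let $s=a\,\hat{\mathsf S}\,b$ be a longest member of $N(\chi)$. Apply (2) once at each original occurrence of $\hat{\mathsf U}$ in $\chi$, innermost first. We claim that each application is legitimate and produces a formula in which

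- every $\hat{\mathsf S}$-subformula belongs to $N(\chi)$, and
- $s$ does not occur under a $\hat{\mathsf U}$.

Consider an occurrence $\phi\,\hat{\mathsf U}\,\psi$ whose arguments have already been treated. By the claim for the earlier applications, $s$ is not under a $\hat{\mathsf U}$ in $\phi$ or $\psi$, and all $\hat{\mathsf S}$-subformulas of $\phi$ and $\psi$ belong to $N(\chi)$. As $s$ is longest, it is not under an $\hat{\mathsf S}$ either. So Lemma 3.2 applies. Its result has $s$ only in $s^+$, and the only $\hat{\mathsf S}$-formulas it adds are subformulas of $s$, which belong to $N(\chi)$. This proves the claim.

We obtain $\chi'\equiv\chi$ with no $\hat{\mathsf U}$ under an $\hat{\mathsf S}$ and with $N(\chi')\subseteq N(\chi)\setminus\{s\}$. All new negations are applied to pure past formulas, so $\chi'$ is positive if $\chi$ is. The induction hypothesis for $\chi'$ completes the proof. ∎

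Returning to words, we can now move the point of evaluation from the first position to an arbitrary one, and back.

**Corollary 3.4.**

1. *For every pure future $\phi$ there is a separated $\chi$ such that, for every word $\sigma$ and every position $i$, we have $\sigma,0\models\phi$ if and only if $\sigma,i\models\chi$.*
2. *For every separated $\chi$ there is a pure future $\phi$ such that, for every word $\sigma$, we have $\sigma,0\models\phi$ if and only if $\chi$ holds at some position of $\sigma$. If $\chi$ is pure past, then $\phi$ can be chosen positive.*

*Proof.* For item 1, let $\xi=\phi\land\neg(\top\,\hat{\mathsf S}\,\top)$. At any position, $\xi\lor(\top\,\hat{\mathsf S}\,\xi)$ says that $\phi$ holds at $0$. Separate this formula by Lemma 3.3(2).

For item 2, separate $\mathsf F\chi$ by Lemma 3.3(1). Then replace the outermost $\hat{\mathsf S}$-subformulas by $\bot$, which is their value at $0$. If $\chi$ is pure past, then $\mathsf F\chi$ is positive, and both steps preserve positivity. ∎

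These constructions work over any set of letters and introduce no new ones.

## 4. The fragments capture the LTL-definable (co-)safety languages

We treat co-safety first, through the cycle of inclusions

$$[\![\text{LTL}]\!]\cap\text{coSAFETY}\;\subseteq\;[\![\text{coSafety-LTL}(-\widetilde{\mathsf X})]\!]\;\subseteq\;[\![\text{coSafetyFO}]\!]\;\subseteq\;[\![\text{LTL}]\!]\cap\text{coSAFETY}.\tag{3}$$

For the first inclusion, we describe the good prefixes by a pure past formula.

**Lemma 4.1.** $[\![\text{LTL}]\!]\cap\text{coSAFETY}\subseteq[\![\text{coSafety-LTL}(-\widetilde{\mathsf X})]\!]$.

*Proof.* Let $L$ be a co-safety language defined by a pure future formula. Take the separated formula given by Corollary 3.4(1), and write it in conjunctive normal form as

$$\bigwedge_{t=1}^n(\alpha_t\lor\tau_t),$$

where each $\alpha_t$ is pure past and each $\tau_t$ is a Boolean combination of pure future $\hat{\mathsf U}$-formulas. Either may be $\bot$.

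Let $u\in A^+$ and let $v$ be a continuation. Then $uv\in L$ if and only if this conjunction holds in $uv$ at the last position of $u$. At that position, the value of $\alpha_t$ depends only on $u$. As $\hat{\mathsf U}$ is strict, the value of $\tau_t$ depends only on $v$.

Let $T$ be the set of those $t$ for which some continuation makes $\tau_t$ false, and let $\alpha=\bigwedge_{t\in T}\alpha_t$. A clause with $t\notin T$ always holds. A clause with $t\in T$ holds for all $v$ exactly when $u$ makes $\alpha_t$ true. Therefore

$$\sigma,i\models\alpha\quad\text{if and only if}\quad\sigma_{[0,i]}\text{ is good for }L.$$

Since $L$ is co-safety, it consists exactly of the words with a good prefix, so it is the language of $\mathsf F\alpha$. By Corollary 3.4(2), it is defined by a positive pure future formula. Observation 2.4 concludes the proof. ∎

The next lemma only unfolds the definitions.

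**Lemma 4.2.** $[\![\text{coSafety-LTL}(-\widetilde{\mathsf X})]\!]\subseteq[\![\text{coSafetyFO}]\!]\subseteq\text{coSAFETY}$.

*Proof.* For the first inclusion, take a positive pure future formula with its negations pushed to the letters, and apply the standard translation. It sends $p,\neg p,\top,\bot$ to $P(x)$, $\neg P(x)$, $x=x$, $x\neq x$, commutes with $\land$ and $\lor$, and sends $\phi\,\hat{\mathsf U}\,\psi$ to

$$\exists y\,\big(x<y\land\Psi(y)\land\forall z\,(x<z<y\to\Phi(z))\big),$$

where $\Phi,\Psi$ translate $\phi,\psi$. The result is in coSafetyFO.

For the second inclusion, suppose that $\sigma$ satisfies a coSafetyFO formula $\Phi$ under an assignment $\nu$ of its free variables. Call a finite prefix $u$ of $\sigma$ a *certificate* if it contains the assigned positions and $uv,\nu\models\Phi$ for every continuation $v$. Any longer prefix is then a certificate too.

A certificate exists, by induction on $\Phi$. Take a prefix that contains the assigned positions and extends the following finitely many certificates:

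- none, for an atomic formula or $\neg P(x)$;
- one for each conjunct, for a conjunction;
- one for a true disjunct, for a disjunction;
- one for $\Psi$ at a witnessing value of $y$, for $\exists y\,(x<y\land\Psi)$;
- one for $\Psi$ at each value of $y$ in $(\nu(x),\nu(z))$, for $\forall y\,(x<y<z\to\Psi)$.

A certificate for $\Phi(x)$ under $x\mapsto0$ is a good prefix for the language of $\Phi$. ∎

The remaining step is the nontrivial direction of Kamp's theorem, which also follows from Corollary 3.4.

**Lemma 4.3.** $[\![\text{FO}]\!]\subseteq[\![\text{LTL}]\!]$.

*Proof.* Regard first-order variables as additional proposition letters. Given a word $\sigma$ and an assignment $\nu$, let $\sigma^\nu$ extend $\sigma$ by making each assigned variable $x$ true exactly at $\nu(x)$. For every FO formula $\Phi$, we construct a pure future formula $\Phi^*$, over $\Sigma$ and the free variables of $\Phi$, such that

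$$\sigma,\nu\models\Phi\quad\text{if and only if}\quad\sigma^\nu,0\models\Phi^*.$$

The atoms $P(x)$, $x=y$, and $x<y$ become $\mathsf F(x\land p)$, $\mathsf F(x\land y)$, and $\mathsf F(x\land(\top\,\hat{\mathsf U}\,y))$. Boolean connectives are kept, and $\forall$ is read as $\neg\exists\neg$.

Let $\Phi=\exists x\,\Psi$. Corollary 3.4(1), applied to $\Psi^*$, gives a separated $\chi$ such that, for every position $i$,

$$\sigma,\nu[x\mapsto i]\models\Psi\quad\text{if and only if}\quad\sigma^{\nu[x\mapsto i]},i\models\chi.$$

Since $\chi$ is separated and its operators are strict, an occurrence of $x$ under a temporal operator is evaluated only at positions other than $i$, where $x$ is false. Every other occurrence is evaluated at $i$, where $x$ is true. Replace these occurrences by $\bot$ and $\top$, respectively. The result is a separated formula $\chi'$, without $x$ and independent of $i$, such that

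$$\sigma,\nu[x\mapsto i]\models\Psi\quad\text{if and only if}\quad\sigma^{\nu},i\models\chi'.$$

Corollary 3.4(2), applied to $\chi'$, gives $\Phi^*$.

Finally, the language of a formula $\Phi(x)$ is defined by the translation of the sentence $\exists x\,(\Phi(x)\land\neg\exists y\;y<x)$. By Observation 2.4, it belongs to $[\![\text{LTL}]\!]$. ∎

This closes the cycle.

**Theorem 4.4.** *Over infinite words, and over nonempty finite words,*

$$[\![\text{LTL}]\!]\cap\text{coSAFETY}=[\![\text{coSafety-LTL}(-\widetilde{\mathsf X})]\!]=[\![\text{coSafetyFO}]\!],$$

$$[\![\text{LTL}]\!]\cap\text{SAFETY}=[\![\text{Safety-LTL}(-\mathsf X)]\!]=[\![\text{SafetyFO}]\!].$$

*Over infinite words, these two classes also equal $[\![\text{coSafety-LTL}]\!]$ and $[\![\text{Safety-LTL}]\!]$, respectively.*

*Proof.* Lemmas 4.1, 4.2, and 4.3 give (3), and hence the first line.

The second line follows by taking complements. LTL is closed under negation. Pushing a negation inwards exchanges $\mathsf X$ with $\widetilde{\mathsf X}$ and $\mathsf U$ with $\mathsf R$, so it exchanges the two temporal fragments. It also exchanges coSafetyFO with SafetyFO, once $\neg(x<y)$ is written as $y<x\lor x=y$.

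The last claim holds because $\mathsf X$ and $\widetilde{\mathsf X}$ agree on infinite words. ∎

Theorem 4.4 contains the main theorem of [CGG+23] (also numbered 4.4), together with its Theorems 3.12, 4.5, and 5.3.

## 5. Comparison with related proofs

### 5.1. Normal forms and automata

Cimatti et al. [CGG+23] rewrite each coSafetyFO formula as a disjunction of $\exists\forall$-formulas in the style of [Rab14]. This requires interleaving ordered tuples of variables and proving closure under bounded universal quantification. To reach all LTL-definable co-safety languages, they then use the three external results listed in the introduction. Our proof shares with theirs the routine facts collected in Lemma 4.2, but it needs no first-order normal form and no star-free expressions. The $\mathsf F\alpha$ normal form is obtained within Lemma 4.1, and the needed direction of Kamp's theorem is Lemma 4.3.

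The original argument for the temporal fragments [CMP92] depends on two substantial translations from other sources, as discussed in [CGG+23]. Boker, Lehtinen, and Sickert [BLS22] reach these fragments from counter-free deterministic automata, using the Krohn–Rhodes decomposition into reset automata.

The view of a temporal operator as a reset device comes from this algebraic tradition; see Cohen, Perrin, and Pin [CPP93]. Splitting a word at distinguished positions is also central to Wilke's proof of expressive completeness [Wil99]. We need no decomposition theorem, because the subformulas of a pure past formula already supply the resets.

### 5.2. Separation

Lemma 3.3, without its positivity claim, is a special case of Gabbay's separation theorem [Gab89]; see also the survey [HR05]. The usual proof brings the arguments of an operator into Boolean normal forms and applies eight elimination rules, chosen by the place and sign of the nested operator. Several nested inductions then handle general formulas.

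Benerecetti et al. [BDM+26, Proposition 9] inspect the proof of the separation theorem to translate *release*-free formulas with past operators into coSafety-LTL. Thus the idea of separating while staying in the co-safety fragment is already in their work. Their statement also allows arbitrary nesting of past and future, which Lemma 3.3 does not.

Our argument is simpler in two respects. First, rule (2) treats both arguments and both signs at once, and its positivity can be read off the formula. Second, no induction on alternations between past and future is needed, because Corollary 3.4 involves only one alternation at a time.

The two applications of separation follow classical patterns. Extracting a pure past description of good or bad prefixes is the idea behind the safety normal form [LPZ85, HR05]. Lemma 4.3 is a variant of Gabbay's argument that separation implies expressive completeness, arranged to return to a pure future formula after each quantifier. A different recent proof of Kamp's theorem for finite words, through chains of temporal programs, is given by ten Cate and Gastin [tCG26].

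## 6. Conclusions

The first-order and temporal characterizations of LTL-definable safety and co-safety languages follow from equivalence (2) and its mirror image, by the same proof over infinite and nonempty finite words. The gain lies in the length and the prerequisites of the proof. Each round of Lemma 3.3 may enlarge the formula exponentially, and we claim no elementary bound on the size of the translations.
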